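\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\title[Variance bounds for Jacobi ensembles]{Variance bounds for Jacobi ensembles at arbitrary temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Jacobi ensemble of $N$ ordered particles in trigonometric coordinates, with inverse temperature $\kappa>0$ and parameters $\alpha,\beta>-1$. For $\kappa\to\infty$, Hermann and Voit found a Gaussian limit whose inverse covariance matrix has the eigenvalues $\lambda_n=2n(2N+\alpha+\beta+1-n)$. We show that these numbers control the ensemble at every temperature: for all parameters, the eigenvalues $\sigma_1\ge\ldots\ge\sigma_N$ of its covariance matrix satisfy
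$$\sigma_1+\ldots+\sigma_m\le\sum_{n=1}^m\frac{1}{\kappa\lambda_n+4n}\qquad(m=1,\ldots,N).$$
This follows from a Poincar\'e inequality in which the gradient is expanded in the orthogonal polynomials of the random configuration. The bounds are asymptotically sharp for $\kappa\to\infty$. For fixed $\kappa,\alpha,\beta$ and $N\to\infty$ we prove matching lower bounds and deduce that $\kappa\lambda_n\sigma_n\to1$ whenever $n=o(N)$.

The upper bounds extend to other root systems. For instance, the variances of the ordered particles of a Hermite ensemble with weight $e^{-\|x\|^2/2}$ add up to at most $1+\frac12+\ldots+\frac1N$ at every temperature.
\end{abstract}

\maketitle

\section{Introduction}

We prove bounds for the covariance matrices of Jacobi ensembles which hold in all dimensions and at all temperatures, and which become equalities in the freezing limit. In trigonometric coordinates, these ensembles are random vectors $\tilde X_\kappa$ in the alcove
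$$\tilde A:=\{t\in\R^N\mid \pi/2>t_1>\ldots>t_N>0\}$$
with a Lebesgue density proportional to
\begin{equation}\label{density}
w(t):=\prod_{1\le i<j\le N}\bigl(\cos 2t_j-\cos 2t_i\bigr)^{\kappa}
\prod_{i=1}^N(\sin t_i)^{\kappa(\alpha+1)}(\cos t_i)^{\kappa(\beta+1)},
\end{equation}
where $\kappa>0$ and $\alpha,\beta>-1$. The substitution $x_i=\cos 2t_i$ gives the usual form on $[-1,1]$.

Hermann and Voit \cite{HV} proved a central limit theorem (CLT) for $\tilde X_\kappa$ as $\kappa\to\infty$ with $N$ fixed. The inverse covariance matrix of their limit has the eigenvalues
\begin{equation}\label{lambda}
\lambda_n:=2n(2N+\alpha+\beta+1-n)\qquad(n=1,\ldots,N),
\end{equation}
and its eigenvectors are given by discrete orthogonal polynomials on the zeros of the Jacobi polynomial $P_N^{(\alpha,\beta)}$. Results of the same kind for Hermite and Laguerre ensembles are contained in \cite{DE, V, AV}. They were developed further in \cite{AHV, HV2, NTW}, where the limit $\kappa\to\infty$ is again taken first.

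The numbers $\lambda_n$ come from the Hessian of $-\log w$ at a single point. We ask what they say about the ensemble \emph{before} it freezes. Our answer is that the frozen ensemble is extremal: for every $\kappa>0$, the spectrum of the covariance matrix of $\sqrt\kappa\,\tilde X_\kappa$ is weakly majorized by $(1/\lambda_1,\ldots,1/\lambda_N)$. The main idea is to form the eigenvectors of \cite{HV} at the random configuration instead of the Jacobi zeros. In this moving frame there is a Poincar\'e inequality with a separate explicit constant for each of the $N$ directions; see Theorem \ref{poincare}. We then show that for fixed $\kappa,\alpha,\beta$ and large $N$ the frozen spectrum is asymptotically the true one at all indices $n=o(N)$.

Let us compare this with what is known at positive temperature. Variance and rigidity estimates of logarithmic order were proved in \cite{D, MM, NV, BMP} for Wigner matrices, compact groups, and several log-gases. Their constants are unspecified or identified only for $N\to\infty$. For the compact classical groups, where $\kappa=2$ and the ensembles are determinantal, Borda \cite{B} computed the mean square Wasserstein distance of the spectrum from the uniform distribution exactly; this quantity is close to the normalized trace of the covariance matrix. The optimal Poincar\'e constant for Hermite ensembles was identified by Chafa\"i and Lehec \cite{CL}, who also ask in their Remark 2.4 about the shape of the covariance matrix. Such a constant is sharp only for the largest eigenvalue. In our setting it gives a bound of order $1$ for the trace, while the true order is $(\log N)/N$ for fixed parameters. In physics, the eigenvectors of the Hessian are used as approximate normal modes of a random spectrum \cite{AJP}, and a $1/n$ law for the principal variances has been observed numerically \cite{FTL}. For normal order statistics the same law appears in \cite{St}. We have not found the inequalities of the present paper in the literature, even for the GUE.

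Our proof of the upper bounds starts from the classical fact that the diffusion operator associated with $w$ has polynomial eigenfunctions \cite{HS, BF}. Spectra like (\ref{lambda}) for matrices built from zeros of classical polynomials go back to \cite{ABCOP}. That they reappear in the spectra of the corresponding differential operators is known from the theory of Calogero--Moser models; see \cite{CS}.

Concerning notation, $\kappa$ is the Dyson index, and the letter $\beta$ is reserved for the Jacobi parameter. The multiplicities of \cite{HV} are $\kappa\cdot(a,b,1)$ with $a=\alpha-\beta$ and $b=\beta+1$. The condition $a\ge0$ imposed there is immaterial, since $t_i\mapsto\pi/2-t_{N+1-i}$ interchanges $\alpha$ and $\beta$.

Section 2 contains the statements, including those for Hermite and Laguerre ensembles and general root systems. The upper bounds are proved in Section 3 and the lower bounds at fixed temperature in Section 4.

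\section{Variance bounds at positive temperature}

For $t\in\tilde A$ put $x_i:=\cos2t_i$. Let $q_0^t,\ldots,q_{N-1}^t$ be the orthonormal polynomials, with positive leading coefficients, of the discrete measure
$$\mu_t:=(1-x_1^2)\delta_{x_1}+\ldots+(1-x_N^2)\delta_{x_N}.$$
The vectors
\begin{equation}\label{frame}
v_n(t):=\Bigl(q^t_{n-1}(x_1)\sqrt{1-x_1^2},\ldots,q^t_{n-1}(x_N)\sqrt{1-x_N^2}\Bigr)^T\qquad(n=1,\ldots,N)
\end{equation}
form an orthonormal basis of $\R^N$ which depends continuously on $t$. Let $\tilde z\in\tilde A$ be the point whose coordinates $x_i$ are the zeros of $P_N^{(\alpha,\beta)}$. In this notation the main result of \cite{HV} reads as follows.

\begin{theorem}[Hermann and Voit]\label{CLT}
Fix $N$ and $\alpha,\beta>-1$. For $\kappa\to\infty$, the vector $\sqrt\kappa(\tilde X_\kappa-\tilde z)$ tends in distribution to the centered normal law with covariance matrix
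$$\tilde\Sigma=\sum_{n=1}^N\frac{v_n(\tilde z)v_n(\tilde z)^T}{\lambda_n}.$$
\end{theorem}

Our main result is an inequality of the same shape in which no limit is taken.

\begin{theorem}\label{poincare}
Let $N\ge1$, $\kappa>0$ and $\alpha,\beta>-1$. Then every Lipschitz function $f:\tilde A\to\R$ satisfies
\begin{equation}\label{main}
\Var f(\tilde X_\kappa)\le\sum_{n=1}^N\frac{\E\bigl[\langle\nabla f(\tilde X_\kappa),v_n(\tilde X_\kappa)\rangle^2\bigr]}{\kappa\lambda_n+4n}.
\end{equation}
\end{theorem}

If all denominators are replaced by the smallest one, $\kappa\lambda_1+4$, we recover the ordinary Poincar\'e inequality. One may also compare (\ref{main}) with the Brascamp--Lieb inequality \cite{BL}, which measures the gradient with the inverse Hessian of $-\log w$. The eigenvalues of that Hessian are random. The matrix in (\ref{main}) has the same eigenvalues at every point of $\tilde A$, and this leads to the next theorem.

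Let $\Gamma_\kappa$ be the covariance matrix of $\tilde X_\kappa$, and let $\sigma_1\ge\ldots\ge\sigma_N$ be its eigenvalues.

\begin{theorem}\label{majorization}
For all $N\ge1$, $\kappa>0$, $\alpha,\beta>-1$ and $m=1,\ldots,N$,
\begin{equation}\label{kyfan}
\sum_{n=1}^m\sigma_n\le\sum_{n=1}^m\frac1{\kappa\lambda_n+4n}.
\end{equation}
For fixed $N,\alpha,\beta$ we have $\kappa\Gamma_\kappa\to\tilde\Sigma$ as $\kappa\to\infty$. Hence
$$\sup_{\kappa>0}\ \kappa\,(\sigma_1+\ldots+\sigma_m)=\frac1{\lambda_1}+\ldots+\frac1{\lambda_m},$$
and the supremum is not attained.
\end{theorem}

For $m=N$, a partial fraction decomposition of $1/\lambda_n$ gives
\begin{equation}\label{trace}
\sum_{i=1}^N\Var(\tilde X_{\kappa,i})<\frac{1}{2\kappa(2N+\alpha+\beta+1)}\sum_{j=1}^N\Bigl(\frac1j+\frac1{N+\alpha+\beta+j}\Bigr).
\end{equation}
Here $\kappa,\alpha,\beta$ may depend on $N$ in any way, so hard and soft edges are covered alike.

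The bounds (\ref{kyfan}) are also accurate when the temperature is fixed and the dimension grows.

\begin{theorem}\label{fixed}
Fix $\kappa>0$ and $\alpha,\beta>-1$. There is a constant $C=C(\kappa,\alpha,\beta)$ such that for all $N\ge2$,
\begin{equation}\label{fixed-sum}
0<\sum_{n=1}^m\Bigl(\frac1{\kappa\lambda_n}-\sigma_n\Bigr)\le\frac CN\Bigl(\frac mN\Bigr)^{1/5}\qquad(m=1,\ldots,N)
\end{equation}
and
\begin{equation}\label{fixed-single}
|\kappa\lambda_n\sigma_n-1|\le C\Bigl(\frac nN\Bigr)^{1/10}\qquad(n=1,\ldots,N).
\end{equation}
\end{theorem}

In particular, for fixed parameters both sides of (\ref{trace}) are $\frac{\log N}{4\kappa N}+O(1/N)$. We have not tried to optimize the exponents $1/5$ and $1/10$.

\begin{remark}
In algebraic coordinates $X_i:=\cos 2\tilde X_{\kappa,i}$, Theorem \ref{poincare} bounds linear statistics. For $g\in C^1[-1,1]$ it gives
$$\Var\sum_{i=1}^Ng(X_i)\le\sum_{n=1}^N\frac{4}{\kappa\lambda_n+4n}\,\E\Bigl[\Bigl(\int g'\,q_{n-1}^t\,d\mu_t\Bigr)^2\Bigr],\qquad t=\tilde X_\kappa.$$
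This is a nonasymptotic counterpart of the Chebyshev expansion of the variance in the CLT for linear statistics \cite{DP}.
\end{remark}

Jacobi ensembles belong to the root system $BC_N$. The upper bounds have analogues for the other root systems $R$. We write $R_+$ for the positive roots and fix a function $k:R\to[0,\infty[$ which is invariant under the reflection group of $R$.

\begin{theorem}\label{roots}
In both of the following cases, the eigenvalues $\sigma_1\ge\ldots\ge\sigma_N$ of the covariance matrix of $X$ satisfy $\sum_{n\le m}\sigma_n\le\sum_{n\le m}1/\Lambda_n$ for $m=1,\ldots,N$.
\begin{enumerate}
\item $R$ is the root system of a finite reflection group on $\R^N$, and $X$ has a density proportional to $e^{-\|x\|^2/2}\prod_{\gamma\in R_+}\langle\gamma,x\rangle^{2k_\gamma}$ on the Weyl chamber. Here $\Lambda_1\le\ldots\le\Lambda_N$ are the degrees of the basic invariants.
\item $R$ is irreducible, reduced and crystallographic of rank $N$, and $X$ has a density proportional to $\prod_{\gamma\in R_+}\sin(\langle\gamma,t\rangle/2)^{2k_\gamma}$ on the alcove given by $0<\langle\gamma,t\rangle<2\pi$ for $\gamma\in R_+$. Here $\Lambda_n=\langle\varpi_n,\varpi_n+2\rho\rangle$ with $\rho=\frac12\sum_{\gamma\in R_+}k_\gamma\gamma$, where the fundamental weights $\varpi_n$ are numbered such that $\Lambda_1\le\ldots\le\Lambda_N$.
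\end{enumerate}
\end{theorem}

For $k\equiv1$, case (2) describes the conjugacy class of a Haar distributed element of a compact, simple, simply connected Lie group. Its total variance is thus at most the sum of the reciprocal Casimir eigenvalues of the fundamental representations.

\begin{remark}
The symmetric group acts on $\R^N$ with the degrees $1,\ldots,N$. So, for every $\kappa\ge0$, the Hermite ensemble with density proportional to $e^{-\|x\|^2/2}\prod_{i<j}(x_j-x_i)^\kappa$ on $\{x_1<\ldots<x_N\}$ satisfies
\begin{equation}\label{hermite}
\sum_{i=1}^N\Var(X_i)\le1+\frac12+\ldots+\frac1N.
\end{equation}
This includes normal order statistics, the GOE and the GUE. For the root system $B_N$, that is, for Laguerre ensembles in square root coordinates, the degrees are $2,4,\ldots,2N$, and the bound is half as large. By \cite{AV}, these two lists of degrees are exactly the eigenvalues of the inverse covariance matrices in the freezing CLTs of \cite{V}. As variances are lower semicontinuous under weak convergence, no smaller bounds hold for all multiplicities.

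The bound (\ref{hermite}) extends to the eigenvalues of a real symmetric or Hermitian matrix with density proportional to $\exp(-\frac12\operatorname{tr}H^2-V(H))$, where $V$ is convex and invariant under conjugation. In fact, the optimal transport map from the Gaussian law to this law is $1$-Lipschitz by Caffarelli's theorem \cite{Ca}, and it commutes with conjugations by uniqueness. The distance of two ordered spectra is the Hilbert--Schmidt distance of the conjugacy classes, so the map does not increase it. Finally, the total variance is half the mean square distance of two independent copies.
\end{remark}

\begin{remark}
Theorem \ref{majorization} concerns partial sums. We do not know whether $\sigma_n\le1/(\kappa\lambda_n+4n)$ holds for every single $n$ and all parameters.
\end{remark}

\section{Proof of the upper bounds}

We begin with a general lemma, and then check its assumptions for the ensembles above. Complex valued functions are admitted for the sake of Theorem \ref{roots}(2). Inside expectations we omit the random argument.

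\begin{lemma}\label{general}
Let $X$ be a square integrable random vector with a density on an open convex set $D\subset\R^N$. Let $0<\Lambda_1\le\ldots\le\Lambda_N$ and $F_1,\ldots,F_N\in C^1(D)$. Let $v_1,\ldots,v_N$ be a measurable orthonormal frame on $D$ with
\begin{equation}\label{flag}
\nabla F_n(t)\in\operatorname{span}(v_1(t),\ldots,v_n(t))\qquad(t\in D,\ n=1,\ldots,N).
\end{equation}
Assume that the $L^2$-space of the law of $X$ has an orthonormal basis $1,\Phi_1,\Phi_2,\ldots$ with square integrable gradients, and that there are numbers $\eta_r>0$ such that
\begin{enumerate}
\item[(a)] $\E\langle\nabla f,\nabla\Phi_r\rangle=\eta_r\,\E[f\overline{\Phi_r}]$ if $f$ is Lipschitz or one of the $\Phi_s$;
\item[(b)] $\Phi_r$ is a polynomial in those $F_n$ for which $\Lambda_n\le\eta_r$.
\end{enumerate}
Then $\Var f(X)\le\sum_n\Lambda_n^{-1}\E|\langle\nabla f,v_n\rangle|^2$ for all Lipschitz functions $f$. Moreover, the $m$ largest eigenvalues of the covariance matrix of $X$ add up to at most $\sum_{n\le m}\Lambda_n^{-1}$.
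\end{lemma}

A frame with (\ref{flag}) always exists: apply the Gram--Schmidt procedure to the $\nabla F_n(t)$, and replace a gradient which lies in the span of the previous vectors by the first coordinate vector outside this span.

\begin{proof}
Put $c_r:=\E[f\overline{\Phi_r}]$. By (a), the vector fields $\nabla\Phi_r/\sqrt{\eta_r}$ are orthonormal, and the coefficients of $\nabla f$ with respect to them are $\sqrt{\eta_r}\,c_r$. Let $n(r)$ be the largest $n$ with $\Lambda_n\le\eta_r$; it exists by (b), as $\Phi_r$ is not constant. Define
$$a_n:=\sum_{r:\,n(r)=n}\eta_r|c_r|^2,\qquad b_n:=\E|\langle\nabla f,v_n\rangle|^2 .$$
Let $\Pi_m(t)$ be the orthogonal projection onto the span of $v_1(t),\ldots,v_m(t)$. If $n(r)\le m$, then (b), (\ref{flag}) and the chain rule show that $\Pi_m\nabla\Phi_r=\nabla\Phi_r$ at every point. For these $r$, the fields $\nabla f$ and $\Pi_m\nabla f$ therefore have the same coefficients. Bessel's inequality for $\Pi_m\nabla f$ now gives
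$$a_1+\ldots+a_m\le\E\|\Pi_m\nabla f\|^2=b_1+\ldots+b_m\qquad(m=1,\ldots,N).$$
With $\Lambda_{N+1}^{-1}:=0$, summation by parts yields
$$\Var f(X)=\sum_r|c_r|^2\le\sum_{n=1}^N\frac{a_n}{\Lambda_n}
=\sum_{m=1}^N\bigl(\Lambda_m^{-1}-\Lambda_{m+1}^{-1}\bigr)\sum_{n\le m}a_n\le\sum_{n=1}^N\frac{b_n}{\Lambda_n}.$$

Now let $y_1,\ldots,y_m$ be orthonormal eigenvectors for the $m$ largest eigenvalues of the covariance matrix. We apply the inequality to the functions $\langle y_s,\cdot\,\rangle$ and add. This bounds the sum of these eigenvalues by $\sum_n\pi_n/\Lambda_n$ with $\pi_n:=\sum_{s\le m}\E|\langle y_s,v_n\rangle|^2$. Since $0\le\pi_n\le1$ and $\sum_n\pi_n=m$, the bound is at most $\sum_{n\le m}\Lambda_n^{-1}$.
\end{proof}

We turn to the Jacobi ensembles and put $\Lambda_n:=\kappa\lambda_n+4n$. All exponents in (\ref{density}) are positive. Thus $w$ vanishes on the boundary of $\tilde A$ and has an integrable gradient, and every Lipschitz vector field $Y$ on $\tilde A$ satisfies
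\begin{equation}\label{parts}
\E\bigl[\diver Y+\langle\nabla\log w,Y\rangle\bigr]=0.
\end{equation}
Let $L:=\Delta+\langle\nabla\log w,\nabla\rangle$, and let $\mathcal P_d$ be the space of symmetric polynomials of degree at most $d$ in $x_1,\ldots,x_N$.

\begin{lemma}\label{spectrum}
We have $0<\Lambda_1<\ldots<\Lambda_N$. The operator $L$ maps $\mathcal P_d$ into itself, and for $d\ge1$ all eigenvalues of $-L$ on $\mathcal P_d/\mathcal P_{d-1}$ are at least $\Lambda_{\min(d,N)}$.
\end{lemma}

\begin{proof}
We recall the standard computation of the eigenvalues. With $\partial_i:=\partial/\partial x_i$,
\begin{align*}
\frac14L=\sum_{i=1}^N\Bigl((1-x_i^2)\partial_i^2-x_i\partial_i
&+\frac\kappa2\bigl(\beta-\alpha-(\alpha+\beta+2)x_i\bigr)\partial_i\Bigr)\\
&+\kappa\sum_{i<j}\frac{(1-x_i^2)\partial_i-(1-x_j^2)\partial_j}{x_i-x_j}.
\end{align*}
On a symmetric polynomial, each numerator in the last sum produces a polynomial which is antisymmetric in $x_i,x_j$. Hence $L\mathcal P_d\subset\mathcal P_d$. For integers $p\ge q\ge0$ we have
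$$\frac{x^2\partial_x-y^2\partial_y}{x-y}(x^py^q+x^qy^p)=p\,(x^py^q+x^qy^p)+(p-q)\sum_{q<s<p}x^sy^{p+q-s}.$$
So $-L$ is triangular on $\mathcal P_d/\mathcal P_{d-1}$ in the basis of monomial symmetric polynomials, indexed in lexicographic order by the partitions $\tau_1\ge\ldots\ge\tau_N\ge0$ of $d$. Its diagonal entries are
$$\eta_\tau=4\sum_{i=1}^N\tau_i^2+2\kappa\sum_{i=1}^N\tau_i\,(2N+\alpha+\beta+2-2i).$$

The numbers $e_i:=4+2\kappa(2N+\alpha+\beta+2-2i)$, $1\le i\le N$, are positive and decreasing, and $e_1+\ldots+e_n=\Lambda_n$. This gives the first claim. Moreover $\eta_\tau\ge\sum_i\tau_ie_i$. Enumerate the boxes of $\tau$ row by row. For $s\le\min(d,N)$, the $s$-th box lies in a row $i\le s$ and so contributes $e_i\ge e_s$ to this sum. Therefore $\eta_\tau\ge\Lambda_{\min(d,N)}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{poincare} and \ref{majorization}]
For $\Phi\in\mathcal P_d$ and a Lipschitz function $f$, (\ref{parts}) with $Y=f\nabla\Phi$ gives $\E\langle\nabla f,\nabla\Phi\rangle=-\E[fL\Phi]$. In particular $L$ is symmetric on $\mathcal P_d$, and the orthogonal complement of $\mathcal P_{d-1}$ in $\mathcal P_d$ has an orthonormal basis of eigenfunctions of $-L$. By the Stone--Weierstrass theorem, these bases for $d\ge1$ and the constant $1$ together form an orthonormal basis of $L^2$. It has property (a) of Lemma \ref{general}.

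Take $F_n:=x_1^n+\ldots+x_N^n$. Each element of $\mathcal P_d$ is a polynomial in $F_1,\ldots,F_{\min(d,N)}$, so (b) follows from Lemma \ref{spectrum}. Finally,
$$\frac{\partial F_n}{\partial t_i}=-2n\,x_i^{n-1}\sqrt{1-x_i^2},$$
which shows that the frame (\ref{frame}) satisfies (\ref{flag}). Lemma \ref{general} thus proves (\ref{main}) and (\ref{kyfan}).

Now let $y\in\R^N$. By (\ref{main}),
$$\kappa\langle y,\Gamma_\kappa y\rangle\le\sum_{n=1}^N\lambda_n^{-1}\,\E\bigl[\langle y,v_n(\tilde X_\kappa)\rangle^2\bigr].$$
The $v_n$ are bounded and continuous, and $\tilde X_\kappa\to\tilde z$ in probability by Theorem \ref{CLT}. So the right hand side tends to $\langle y,\tilde\Sigma y\rangle$. On the other hand, with an independent copy $\tilde X_\kappa'$, the left hand side equals $\frac\kappa2\E[\langle y,\tilde X_\kappa-\tilde X'_\kappa\rangle^2]$. By Theorem \ref{CLT} and Fatou's lemma, its lower limit is at least $\langle y,\tilde\Sigma y\rangle$. Hence $\kappa\Gamma_\kappa\to\tilde\Sigma$, and the statement on the supremum follows from (\ref{kyfan}).
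\end{proof}

\begin{proof}[Proof of Theorem \ref{roots}]
Let $w$ now be the density of $X$, and define $L$ as before. In both cases the eigenfunctions below are smooth and invariant under the reflections in the walls. Their gradients are therefore tangent to the walls, and integration by parts gives (a) without boundary terms, also if some $k_\gamma$ vanish.

(1) Here $L=\Delta+\sum_{\gamma\in R_+}2k_\gamma\langle\gamma,x\rangle^{-1}\partial_\gamma-\langle x,\nabla\rangle$. If $\Phi$ is an invariant polynomial of degree $d$, then $L\Phi+d\,\Phi$ is an invariant polynomial of smaller degree. The invariant polynomials are dense in $L^2$, because $w$ has Gaussian tails. As above we obtain an orthonormal basis of eigenfunctions, now with $\eta_r=\deg\Phi_r$. By Chevalley's theorem \cite[Chapter 3]{H}, an invariant polynomial of degree $d$ is a polynomial in the homogeneous basic invariants $F_n$ of degree at most $d$. This is (b).

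(2) For a dominant weight $\tau$ let $M_\tau(t)$ be the sum of the functions $e^{\ii\langle\tau',t\rangle}$ over the Weyl group orbit of $\tau$, and put $\eta(\tau):=\langle\tau,\tau+2\rho\rangle$. The Heckman--Opdam polynomials $\Phi_\tau$ form an orthogonal basis of $L^2$. They satisfy $L\Phi_\tau=-\eta(\tau)\Phi_\tau$, and $\Phi_\tau$ is a linear combination of the $M_{\tau'}$ with $\tau'\le\tau$ in the dominance order; see \cite[Part I, Chapter 1]{HS}.

Put $F_n:=M_{\varpi_n}$. For $\tau'=\sum_nc_n\varpi_n$, the product $\prod_nF_n^{c_n}$ equals $M_{\tau'}$ plus lower orbit sums. Hence $\Phi_\tau$ is a linear combination of such products with $\tau'\le\tau$. Assume that $F_n$ occurs in one of them. Then $\tau'-\varpi_n$ is dominant. As $\rho$ is dominant and dominant vectors have nonnegative inner products, $\Lambda_n=\eta(\varpi_n)\le\eta(\tau')$. Moreover $\eta(\tau)-\eta(\tau')=\langle\tau-\tau',\tau+\tau'+2\rho\rangle\ge0$. This is (b).

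In both cases Lemma \ref{general} completes the proof.
\end{proof}

\section{Proof of the lower bounds}

In this section we prove Theorem \ref{fixed}. The parameters $\kappa,\alpha,\beta$ are fixed, and $C$ denotes constants which depend only on them.

We pass to the angles $\theta_i:=2\tilde X_{\kappa,N+1-i}$, so that $0<\theta_1<\ldots<\theta_N<\pi$. With $d(\phi):=|1-e^{\ii\phi}|$, the density of $\theta=(\theta_1,\ldots,\theta_N)$ is proportional to $e^{-\kappa W}$, where
\begin{align*}
W(\theta):=&-\sum_{1\le i<j\le N}\log\bigl(d(\theta_i-\theta_j)\,d(\theta_i+\theta_j)\bigr)\\
&-\sum_{i=1}^N\Bigl((\alpha+1)\log\sin\frac{\theta_i}2+(\beta+1)\log\cos\frac{\theta_i}2\Bigr).
\end{align*}
The function $W$ is convex, since its Hessian is given by
\begin{align}\label{hessian}
\langle u,W''u\rangle=&\sum_{1\le i<j\le N}\Bigl(\frac{(u_i-u_j)^2}{d(\theta_i-\theta_j)^2}+\frac{(u_i+u_j)^2}{d(\theta_i+\theta_j)^2}\Bigr)\\
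&+\sum_{i=1}^N\frac{u_i^2}{4}\Bigl(\frac{\alpha+1}{\sin^2(\theta_i/2)}+\frac{\beta+1}{\cos^2(\theta_i/2)}\Bigr).\notag
\end{align}
In these coordinates (\ref{parts}) reads
\begin{equation}\label{parts2}
\kappa\,\E\langle\nabla W,Y\rangle=\E\diver Y.
\end{equation}

We extend the sequence $(\theta_i)$ to all integers $i$ by $\theta_{1-i}=-\theta_i$ and $\theta_{i+2N}=\theta_i+2\pi$. The indices in $I:=\{1-N,\ldots,N\}$ then describe $2N$ points on the circle. We compare them with the equidistant points $\theta_i^0:=(i-\frac12)\pi/N$, and put $p_l:=\sum_{i\in I}e^{\ii l\theta_i}\in\R$. The symbol $\sum'$ stands for the sum over all $(i,j)\in I^2$ with $j\ne i$ and $j\ne1-i$.

The only a priori information that we need is a standard energy estimate.

\begin{lemma}\label{energy}
We have $\E\sum_{l=1}^Np_l^2/l\le CN$.
\end{lemma}

\begin{proof}
The first line in the definition of $W$ equals $-\frac14\sum'\log d(\theta_i-\theta_j)$, and the second line is nonnegative. For the equidistant points, the product of the $d(\theta_i^0-\theta_j^0)$ over all $i\ne j$ in $I$ is $(2N)^{2N}$, and
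$$\prod_{i=1}^N\sin(\theta_i^0/2)=\prod_{i=1}^N\cos(\theta_i^0/2)=2^{1/2-N}.$$
As $d\le2$, we get $4W(\theta^0)\le-2N\log(2N)+CN$. Convexity and (\ref{parts2}) give
$$\E W-W(\theta^0)\le\E\langle\nabla W,\theta-\theta^0\rangle=N/\kappa.$$
Therefore
\begin{equation}\label{energy-upper}
4\,\E W\le-2N\log(2N)+CN.
\end{equation}

For a pointwise lower bound put $r:=e^{-1/N}$. From $|1-re^{\ii\phi}|^2\ge r\,d(\phi)^2$ we obtain $-\log d(\phi)\ge\sum_{l\ge1}r^l\cos(l\phi)/l-\frac1{2N}$, and thus
$$4W\ge\sum_{l\ge1}\frac{r^l}l\bigl(p_l^2-2N-p_{2l}\bigr)-2N.$$
Here $\sum_lr^l/l\le\log(2N)$. We use $r^l|p_{2l}|\le\frac14r^{2l}p_{2l}^2+1$ for $l\le N$ and $|p_{2l}|\le2N$ for $l>N$. This gives $\sum_lr^l|p_{2l}|/l\le\frac12\sum_lr^lp_l^2/l+3N$, so that
$$4W\ge\frac1{2e}\sum_{l=1}^N\frac{p_l^2}l-2N\log(2N)-5N.$$
A comparison with (\ref{energy-upper}) proves the lemma.
\end{proof}

The vectors $y^{(n)}:=(\sin n\theta_1^0,\ldots,\sin n\theta_N^0)^T$ with $1\le n<N$ are orthogonal, and $\|y^{(n)}\|^2=N/2$. We bound the variance of $\theta$ in these directions from below.

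\begin{proposition}\label{lower}
Let $1\le n\le N/32$ and $\delta:=(n/N)^{1/5}$. Then
$$\Var\langle y^{(n)},\theta\rangle\ge\frac{1-C\delta}{2\kappa n}.$$
\end{proposition}

The proof is a Cram\'er--Rao argument. The constant vector field $y^{(n)}$ is not suitable for it, since $W''$ is not integrable for $\kappa\le1$. We replace it by a nearby field which is tangent to the walls.

\begin{proof}
We proceed in five steps.

\begin{step}[Notation]
Put $K:=\lceil n/\delta\rceil$. As $\delta\le\frac12$, we have
\begin{equation}\label{scales}
n\le\delta K,\qquad K\le2n/\delta=2N\delta^4\le N/8,\qquad K^2\le4nN\delta^3.
\end{equation}
Let $\omega$ be the uniform probability measure on the circle. Convolutions and the norm $\|\cdot\|_2$ refer to $\omega$, and $|\phi|$ is the distance from $0$ on the circle. Let $\nu:=\frac1{2N}\sum_{i\in I}\delta_{\theta_i}$. Write $1+\xi$ for the partial Fourier sum of $\nu$ of degree $4K$, and put $\epsilon:=\|\xi\|_2$. By Lemma \ref{energy},
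\begin{equation}\label{eps}
\E\epsilon^2=\frac1{2N^2}\sum_{l=1}^{4K}\E p_l^2\le\frac{CK}N\le C\delta^4 .
\end{equation}

Let $J(\phi):=c_K(\sin(K\phi/2)/\sin(\phi/2))^4$ be the Jackson kernel, where the constant $c_K=3/(2K^3+K)$ gives $\int J\,d\omega=1$. It is a trigonometric polynomial of degree less than $2K$. With $h(\phi):=\min(1,(K|\phi|)^{-2})$ we have
\begin{equation}\label{jackson}
0\le J\le CKh^2,\qquad\int h\,d\omega\le\frac CK,\qquad\int_{|s|\ge|\phi|}J(s)\,d\omega(s)\le Ch(\phi),
\end{equation}
and $J(\phi)\ge K/C$ for $|\phi|\le\pi/K$. Cut the circle into $2K$ equal arcs $B_s$. The inequality $2\nu(B_s)\nu(B_{s'})\le\nu(B_s)^2+\nu(B_{s'})^2$ and the decay of $h$ give
\begin{align}\label{pairs}
\iint h(\phi-\psi)\,d\nu(\phi)\,d\nu(\psi)&\le C\sum_s\nu(B_s)^2\\
&\le\frac CK\iint J(\phi-\psi)\,d\nu(\phi)\,d\nu(\psi)\le\frac CK(1+\epsilon^2).\notag
\end{align}
\end{step}

\begin{step}[The vector field]
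Define the odd step function $\Theta$ by $\Theta(\phi):=\pi j/N$ for $\theta_j<\phi<\theta_{j+1}$, $j\in\mathbb Z$. We put
$$U:=J*\sin(n\Theta),\qquad u(\theta):=(U(\theta_1),\ldots,U(\theta_N))^T.$$
Then $U$ is a sine polynomial of degree less than $2K$ whose coefficients are trigonometric polynomials in $\theta$. We have $|U|\le1$, and $|U'|\le2K$ by Bernstein's inequality.

By counting the points between $\theta_i$ and $\theta_i+s$, we see that for almost all $s\in\,]-\pi,\pi[$,
$$|\Theta(\theta_i+s)-\theta_i^0|\le2\pi\,\nu\bigl(\{\psi:|\theta_i-\psi|\le|s|\}\bigr),$$
with the ordinary absolute value on the left. Let $G$ be a $2\pi$-periodic function with $|G'|\le2n$. We integrate against $J(s)\,d\omega(s)$, average over $i$, and use (\ref{jackson}) and (\ref{pairs}). This gives
\begin{equation}\label{labels}
\frac1{2N}\sum_{i\in I}\bigl|(J*G(\Theta))(\theta_i)-G(\theta_i^0)\bigr|\le\frac{Cn}K(1+\epsilon^2)\le C\delta(1+\epsilon^2).
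\end{equation}
For $G(\phi)=\sin n\phi$ we obtain in particular
\begin{equation}\label{overlap}
\E\langle y^{(n)},u\rangle\ge\frac N2(1-C\delta).
\end{equation}
\end{step}

\begin{step}[Norms of $U$]
The function $T:=J*\sin^2(n\Theta)$ is a trigonometric polynomial of degree less than $2K$ with $0\le T\le1$. Hence
$$\|U\|_2^2\le\int\sin^2(n\Theta)\,d\omega=\int T\,d\omega\le\int T\,d\nu+\epsilon\le\frac12+C\delta(1+\epsilon^2)+\epsilon,$$
where the last inequality is (\ref{labels}) for $G(\phi)=\sin^2n\phi$.

The function $\sin(n\Theta)$ has the jump $g_j:=2\sin(\frac{n\pi}{2N})\cos n\theta_j^0$ at $\theta_j$. Thus
$$U'(\phi)=\frac1{2\pi}\sum_{j\in I}g_jJ(\phi-\theta_j),\qquad\frac{|g_j|}{2\pi}\le\frac n{2N}|\cos n\theta_j^0|.$$
By the Cauchy--Schwarz inequality, $(U')^2\le n^2\chi\cdot(J*\nu)$ with
$$\chi(\phi):=\frac1{2N}\sum_{j\in I}\cos^2(n\theta_j^0)\,J(\phi-\theta_j).$$
We have $\int\chi\,d\omega=\frac12$, $0\le\chi\le J*\nu$ and $\|J*\nu-1\|_2\le\epsilon$. It follows that $\|U'\|_2^2\le n^2(\frac12+\epsilon(1+\epsilon))$. With (\ref{eps}) we conclude that the Fourier coefficients of $U$ satisfy
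\begin{equation}\label{half}
\E\sum_l|l|\,|\hat U(l)|^2\le\frac12\,\E\Bigl[n\|U\|_2^2+\frac1n\|U'\|_2^2\Bigr]\le\frac n2(1+C\delta).
\end{equation}
\end{step}

\begin{step}[The Hessian and the derivative of $u$]
The function
$$Q(\phi,\psi):=\Bigl|\frac{U(\phi)-U(\psi)}{e^{\ii\phi}-e^{\ii\psi}}\Bigr|^2$$
is a trigonometric polynomial of degree at most $4K$ in each variable. Parseval's identity gives Douglas' formula $\iint Q\,d\omega\,d\omega=\sum_l|l|\,|\hat U(l)|^2$. Moreover $0\le Q(\phi,\psi)\le CK^2h(\phi-\psi)$, so the integral operator with kernel $Q$ has norm at most $CK$ on $L^2(\omega)$. In integrals of $Q$ we may replace $\nu$ by $(1+\xi)\omega$. Therefore
$$\iint Q\,d\nu\,d\nu\le\sum_l|l|\,|\hat U(l)|^2+CK(2\epsilon+\epsilon^2).$$
The last term has expectation at most $CK\delta^2\le Cn\delta$.

As $U$ is odd, the first sum in (\ref{hessian}) equals $\frac14\sum'Q(\theta_i,\theta_j)$, which is at most $N^2\iint Q\,d\nu\,d\nu$. The second sum is at most $CNK^2$, because $U(0)=U(\pi)=0$ and $|U'|\le2K$. With (\ref{scales}) and (\ref{half}) we arrive at
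\begin{equation}\label{hess-bound}
\E\langle u,W''u\rangle\le\frac{N^2n}2(1+C\delta).
\end{equation}

Next, a change of $\theta_j$ moves the two equal jumps of $\sin(n\Theta)$ at $\pm\theta_j$. Hence for $1\le i,j\le N$,
$$\frac{\partial u_i}{\partial\theta_j}=\mathbf 1_{\{i=j\}}U'(\theta_i)-\frac{g_j}{2\pi}\bigl(J(\theta_i-\theta_j)-J(\theta_i+\theta_j)\bigr).$$
Since $J^2\le CK^2h$, the estimates (\ref{pairs}) and (\ref{scales}) give
\begin{equation}\label{jac-bound}
\E\sum_{i,j=1}^N\Bigl(\frac{\partial u_i}{\partial\theta_j}\Bigr)^2\le CNK^2+Cn^2K\le CN^2n\delta.
\end{equation}
\end{step}

\begin{step}[Conclusion]
Let $Z:=\kappa\langle\nabla W,u\rangle-\diver u$. The function $\langle\nabla W,u\rangle$ is a linear combination of the terms
$$\bigl(U(\theta_i)\pm U(\theta_j)\bigr)\cot\frac{\theta_i\pm\theta_j}2,\qquad U(\theta_i)\cot\frac{\theta_i}2,\qquad U(\theta_i)\tan\frac{\theta_i}2 .$$
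As $U$ is a sine polynomial, all their singularities are removable. So $Z$ is smooth up to the boundary. For smooth $f$, (\ref{parts2}) with $Y=fu$ shows that $\E[fZ]=\E\langle\nabla f,u\rangle$. In particular,
$$\E Z=0,\qquad\E\bigl[\langle y^{(n)},\theta\rangle Z\bigr]=\E\langle y^{(n)},u\rangle,\qquad\E Z^2=\E\langle\nabla Z,u\rangle .$$
With the vector field $Y:=\sum_ju_j\,\partial u/\partial\theta_j$ we have
$$\langle\nabla Z,u\rangle=\kappa\langle u,W''u\rangle+\sum_{i,j=1}^N\frac{\partial u_i}{\partial\theta_j}\frac{\partial u_j}{\partial\theta_i}+\bigl(\kappa\langle\nabla W,Y\rangle-\diver Y\bigr).$$
The bracket has mean zero by (\ref{parts2}). So (\ref{hess-bound}) and (\ref{jac-bound}) yield $\E Z^2\le\frac12\kappa N^2n(1+C\delta)$. We may assume that the right hand side of (\ref{overlap}) is positive, as the claim is trivial otherwise. The Cauchy--Schwarz inequality then gives
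$$\Var\langle y^{(n)},\theta\rangle\ge\frac{(\E\langle y^{(n)},u\rangle)^2}{\E Z^2}\ge\frac{1-C\delta}{2\kappa n}.$$
\end{step}
This proves the proposition.
\end{proof}

We finally combine the upper and lower bounds.

\begin{proof}[Proof of Theorem \ref{fixed}]
Put $s_n:=4\kappa N\sigma_n$. The covariance matrix of $\theta$ has the eigenvalues $4\sigma_n$, and the sum of the $m$ largest ones dominates the sum of the variances in any $m$ or fewer orthonormal directions. We use the directions $\sqrt{2/N}\,y^{(n)}$ with $n\le\min(m,N/32)$. Proposition \ref{lower}, with a constant $C\ge2$, gives
$$\sum_{n=1}^ms_n\ge\sum_{n=1}^m\frac{1-C(n/N)^{1/5}}n\ge\sum_{n=1}^m\frac1n-5C\Bigl(\frac mN\Bigr)^{1/5};$$
notice that the added terms with $n>N/32$ are negative. Furthermore, for $N\ge2$,
\begin{equation}\label{compare}
\Bigl|\frac{4Nn}{\lambda_n}-1\Bigr|+\Bigl|\frac{\lambda_n}{4Nn}-1\Bigr|\le\frac{Cn}N\qquad(n=1,\ldots,N),
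\end{equation}
because $2N+\alpha+\beta+1-n\ge N/2$. These two estimates and (\ref{kyfan}) prove (\ref{fixed-sum}). They also show that for all integers $1\le m'\le m\le N$,
\begin{equation}\label{windows}
\Bigl|\sum_{j=m'}^m\Bigl(s_j-\frac1j\Bigr)\Bigr|\le C\Bigl(\frac mN\Bigr)^{1/5}.
\end{equation}

Now fix $n$ and put $\zeta:=(n/N)^{1/10}$. The sequence $(s_j)$ is nonincreasing. Applying (\ref{windows}) to the indices $n/2<j\le n$, we see that $ns_n\le C$. By (\ref{compare}), this proves (\ref{fixed-single}) for $\zeta>\frac12$. For $\zeta\le\frac12$ we have $2n\le N$. We put $r:=\lceil\zeta n\rceil$ and apply (\ref{windows}) to the $r$ indices starting with $n$ and to the $r$ indices ending with $n$. This gives
$$\frac r{n(1+\zeta)}-C\zeta^2\le rs_n\le\frac r{n(1-\zeta)}+C\zeta^2 .$$
As $n/r\le1/\zeta$, we obtain $|ns_n-1|\le C\zeta$. Together with (\ref{compare}), this is (\ref{fixed-single}).
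\end{proof}

\end{document}
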